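\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Fhat}{\hat{\mathcal{F}}}
\newcommand{\ustart}{\mathbf{u}^{(0)}}
\DeclareMathOperator{\sign}{sign}

\title{Convergence of LCA Flows by a Quadratic Lyapunov Function}
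\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Tang's theorem that the flows of LCA (Locally
Competitive Algorithm) converge to solutions of LASSO and of its non-negative version
CLASSO. If $\Phi$ is the dictionary and lengths are measured with the matrix
$(I+\Phi^\top\Phi)^{-1}$, then the squared distance to any fixed point is a strict
Lyapunov function. This follows by expanding one inner product, and convergence then
follows from the Bolzano--Weierstrass theorem. The proof uses no invariance principle
and no nonsmooth calculus. It shows that each flow converges to a single point, whether
or not the optimal solution is unique.
\end{abstract}

\section{Introduction}\label{sec:intro}

LASSO~\cite{Tibshirani} is least squares regression with an $\ell_1$ penalty, and CLASSO
is the same problem with non-negative coefficients. The dynamical system LCA of Rozell,
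Johnson, Baraniuk and Olshausen~\cite{Rozell} was designed to solve such problems with
a neural circuit, which raises the question of whether its flows always reach a
solution. Convergence proofs were proposed by Balavoine, Romberg and
Rozell~\cite{Bal12,Bal13}. Tang~\cite{Tang} pointed out gaps in both, and proved that the
output of every flow approaches the set of (C)LASSO solutions, that the objective tends
to its minimum, and that the flow itself converges if the solution is unique. His
Lyapunov function is the objective evaluated at the output. It is not differentiable,
and for CLASSO its sublevel sets are unbounded. The proof therefore needs an extension of
LaSalle's principle, an almost everywhere differentiation across threshold crossings,
a separate bound on the flows, and the identification of a largest invariant set.

Two other approaches are relevant. First, although it is not named there, LCA is a
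special case of a Newton-like system studied by Abbas, Attouch and Svaiter~\cite{AAS} and
by Abbas and Attouch~\cite{AA}: take $\mu=1$ in Equation~(7) of~\cite{AA}, with $B$ the
gradient of the least squares term. Theorem~1.8 of~\cite{AA} thus already implies
convergence without uniqueness, which~\cite{Tang} lists as an open question. Its proof,
written for Hilbert spaces, combines a Bregman distance, a chain rule for nonsmooth convex
functions, a series of $L^2$ estimates and Opial's lemma. That Bregman distance controls
only the output, so the state needs further estimates even in finite dimensions. Second,
Centorrino et al.~\cite[Corollary~12]{Cen23} show that the flows of a symmetric
Hopfield network such as LCA do not move apart in a norm built from the spectral
decomposition of the weight matrix, provided this matrix is invertible. Matrix inequality
criteria for contraction are given in~\cite{Gokhale}. For an overcomplete dictionary the
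contraction rate is zero, which by itself does not give convergence. The convergence
theorem of~\cite{Cen24} for a firing-rate variant of LCA assumes a restricted isometry
property.

In this paper, Tang's convergence results (Theorems 6, 7 and 8 of~\cite{Tang}) are
derived from one elementary inequality, Lemma~\ref{lem:key}. The inequality supplies
a positive definite quadratic Lyapunov function, which at once bounds the flow, produces
a fixed point among its limit points, and forces convergence to that point.

The observation behind the inequality is that the LCA vector field is a constant positive
definite matrix times the displacement of a Douglas--Rachford step. This observation
does not appear to have been used for LCA before, and the resulting proof is the
contribution claimed here. The ingredients are classical. Lemma~\ref{lem:key} is a special
case of the firm nonexpansiveness of the Douglas--Rachford map, due to Lions and
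Mercier~\cite{LM}. Its direct proof parallels He's inequality for linear variational
inequalities~\cite{He}, a type of estimate also used for projection neural
networks~\cite{Xia}. Recentering a Lyapunov function at a limit point is the usual
Fej\'er--Opial argument~\cite{Opial}. None of these results is assumed below.

Section~\ref{sec:background} fixes terminology. Section~\ref{sec:lca} defines (C)LASSO
and LCA and matches optimal solutions with fixed points. Section~\ref{sec:convergence}
states the inequality and the convergence theorems, and Section~\ref{sec:conclusion}
discusses the scope of the method. The proofs are in Appendices~\ref{app:lca}
and~\ref{app:convergence}. Appendix~\ref{app:remarks}, which they do not use, contains two
remarks on~\cite{Tang}.

\section{Background}\label{sec:background}

\subsection{Dynamical Systems}
If $\vF:\R^N\to\R^N$ is Lipschitz, then for each $\ustart\in\R^N$ the equation
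$\dot\vu=\vF(\vu)$ has exactly one continuously differentiable solution $\vu(t)$,
$t\ge0$, with $\vu(0)=\ustart$. This solution is the \emph{flow} from $\ustart$.
A \emph{fixed point} is a zero of $\vF$. A curve \emph{converges to a set} if its
distance from the set tends to zero. A set is \emph{positive invariant} if no flow
starting in it leaves it. The largest positive invariant subset of a set $\cS$ thus
consists of the points whose flows stay in $\cS$ for all $t\ge0$.

\subsection{Weighted Norms}
A symmetric positive definite matrix $P$ defines the norm
$\|\vx\|_P=(\vx^\top P\vx)^{1/2}$, which is equivalent to $\|\vx\|_2$. Along a
differentiable curve, $\frac{d}{dt}\frac12\|\vx\|_P^2=\vx^\top P\dot\vx$.

\section{(C)LASSO and LCA}\label{sec:lca}

Let $\vs\in\R^M$, $\Phi\in\R^{M\times N}$ and $\lambda>0$, and write $G=\Phi^\top\Phi$
and $\vb=\Phi^\top\vs$. No assumption is made on $\Phi$. The (C)LASSO problem is to
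minimize
\[
E(\va)=\tfrac12\|\vs-\Phi\va\|_2^2+\lambda\|\va\|_1
\]
over the feasible vectors, namely all $\va\in\R^N$ for LASSO and all $\va\ge\vzero$ for
CLASSO.

Let $J=[-\lambda,\lambda]$ for LASSO and $J=(-\infty,\lambda]$ for CLASSO. The threshold
function is
\[
T(x)=\begin{cases}0 & x\in J,\\ x-\lambda\sign(x) & x\notin J,\end{cases}
\]
and $\vT$ applies $T$ to each component of a vector. In both cases,
\begin{equation}\label{eq:mono}
T(x)\ \text{ and }\ x-T(x)\ \text{ are non-decreasing in } x .
\end{equation}
LCA is the system $\dot\vu=\vF(\vu)$ with the Lipschitz vector field
\[
\vF(\vu)=\vb-\vu-(G-I)\vT(\vu),
\]
and $\va(t)=\vT(\vu(t))$ is the \emph{output} of the flow $\vu(t)$.

\begin{definition}\leavevmode
\begin{enumerate}
\item $\cC$ is the set of (C)LASSO minimizers, and $E^*$ is the minimum value.
\item $\cF$ is the set of zeros of $\vF$, and $\Fhat=\vT^{-1}(\cC)$ is the
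      \emph{fixed region}.
\item $\vH(\va)=\va+\vb-G\va$, so that $\vF(\vu)=\vH(\vT(\vu))-\vu$.
\end{enumerate}
\end{definition}

The first theorem is the familiar fixed point form of the optimality conditions
(compare~\cite{CW} and~\cite[Theorem~4]{Tang}). Appendix~\ref{app:lca} proves it from
the definitions.

\begin{theorem}\label{thm:fixed}
The sets $\cC$ and $\cF$ are nonempty, and $\vT$ maps $\cF$ bijectively onto $\cC$, with
inverse $\vH$.
\end{theorem}

\section{Convergence of LCA to (C)LASSO Solutions}\label{sec:convergence}

Since $G$ is symmetric positive semidefinite, the matrix
\[
P=(I+G)^{-1}
\]
is symmetric positive definite. The following lemma says that a flow which is not at rest
moves closer to every fixed point in the norm $\|\cdot\|_P$. It is proved, along with the
two theorems after it, in Appendix~\ref{app:convergence}.

\begin{lemma}\label{lem:key}
For all $\vu\in\R^N$ and $\vu^*\in\cF$,
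\[
(\vu-\vu^*)^\top P\,\vF(\vu)\le-\|P\,\vF(\vu)\|_2^2 .
\]
\end{lemma}

The main theorem follows directly from this inequality.

\begin{theorem}\label{thm:main}
Every LCA flow $\vu(t)$ converges to a fixed point $\bar\vu$, and its output converges to
the optimal solution $\vT(\bar\vu)$. In particular:
\begin{enumerate}
\item $\vu(t)\to\Fhat$ and $\vT(\vu(t))\to\cC$.
\item $E(\vT(\vu(t)))\to E^*$.
\item If $\cC=\{\va^*\}$, then $\vH(\va^*)$ is the only fixed point, every flow converges
      to it, and its image under $\vT$ is $\va^*$.
\end{enumerate}
\end{theorem}

Items 1, 2 and 3 are the convergence assertions of Theorems 6, 7 and 8 of~\cite{Tang}.
Theorem~6 there makes one more assertion, which describes $\Fhat$ as a largest invariant
set. In~\cite{Tang} this description is a step toward convergence. Here it is
obtained as a consequence.

\begin{definition}
Let $V(\vu)=E(\vT(\vu))$ and
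\[
W(\vu)=\sum_{n:\;T(u_n)\ne0}\frac{\partial V}{\partial u_n}(\vu)\,F_n(\vu),
\]
an empty sum being zero. Let $\cM$ be the largest positive invariant subset of
$\cS=\{\vu\mid W(\vu)=0\}$.
\end{definition}

\begin{theorem}\label{thm:region}
$\cM=\Fhat$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

LCA converges because, in one fixed Euclidean norm, its flows move toward all of its
fixed points simultaneously. The choice of norm has a simple explanation. The proximal map
of $\frac12\|\vs-\Phi\va\|_2^2$ is $\vx\mapsto P(\vx+\vb)$, that of the (constrained)
penalty is $\vT$, and
\[
P\,\vF(\vu)=P\bigl(2\vT(\vu)-\vu+\vb\bigr)-\vT(\vu).
\]
The right side is the displacement of one Douglas--Rachford step~\cite{LM}. Hence LCA
differs from a continuous-time Douglas--Rachford system (see~\cite{HJ}) only by the
constant factor $P^{-1}$, which the norm $\|\cdot\|_P$ absorbs.

The proof that flows converge uses only~\eqref{eq:mono} and the existence of a fixed
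point. It therefore applies unchanged to other activation functions with these
properties, such as that of the elastic net. It does rely on the data term being
quadratic, so it does not replace the general theorem of~\cite{AA}.

\appendix

\section{Proof for Section~\ref{sec:lca}}\label{app:lca}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The feasible set is closed, and $E$ is continuous with $E(\va)\ge\lambda\|\va\|_1$. Hence
$\cC\ne\emptyset$.

Let $\va$ be feasible and put $\vg=\vb-G\va$. Then $\va\in\cC$ if and only if the usual
optimality conditions hold:
\begin{equation}\label{eq:opt}
g_n=\lambda\sign(a_n)\ \text{ when } a_n\ne0,\qquad g_n\in J\ \text{ when } a_n=0 .
\end{equation}
To check this, expand
\[
E(\va+\vd)-E(\va)=\tfrac12\|\Phi\vd\|_2^2
   +\sum_n\bigl(\lambda|a_n+d_n|-\lambda|a_n|-g_nd_n\bigr).
\]
Under~\eqref{eq:opt}, the $n$-th summand equals $\lambda|a_n+d_n|-g_n(a_n+d_n)$, which is
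non-negative when $\va+\vd$ is feasible. If~\eqref{eq:opt} fails at $n$, a small feasible
change of $a_n$ alone makes that summand a fixed negative multiple of $|d_n|$, and so
lowers $E$.

By the definition of $T$, a vector $\va$ is feasible and satisfies~\eqref{eq:opt} exactly
when $\vT(\va+\vg)=\va$. Therefore
\[
\cC=\{\va\mid\vT(\vH(\va))=\va\},\qquad\text{while}\qquad
\cF=\{\vu\mid\vH(\vT(\vu))=\vu\}.
\]
It follows that $\vT$ maps $\cF$ into $\cC$, that $\vH$ maps $\cC$ into $\cF$, and that
these two maps are mutually inverse.
\end{proof}

\section{Proofs for Section~\ref{sec:convergence}}\label{app:convergence}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $\vu-\vu^*=\vp+\vq$ with $\vp=\vT(\vu)-\vT(\vu^*)$. By~\eqref{eq:mono},
$p_nq_n\ge0$ for every $n$. Put $\vr=P\,\vF(\vu)$. Then
$\vr+G\vr=\vF(\vu)-\vF(\vu^*)=-\vq-G\vp$, that is, $\vq+\vr=-G(\vp+\vr)$. Hence
\[
(\vp+\vq)^\top\vr+\|\vr\|_2^2\;\le\;(\vp+\vr)^\top(\vq+\vr)
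   \;=\;-\|\Phi(\vp+\vr)\|_2^2\;\le\;0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:key}, for every $\vu^*\in\cF$ and all $t\ge0$,
\begin{equation}\label{eq:lyap}
\frac{d}{dt}\,\tfrac12\|\vu(t)-\vu^*\|_P^2\le-\|P\,\vF(\vu(t))\|_2^2 .
\end{equation}
Since $\cF\ne\emptyset$, the flow is bounded and
$\int_0^\infty\|P\,\vF(\vu(t))\|_2^2\,dt<\infty$. So there are times $t_k\to\infty$ with
$\vF(\vu(t_k))\to\vzero$, and after passing to a subsequence, $\vu(t_k)$ tends to some
$\bar\vu$. By continuity, $\bar\vu\in\cF$. Now take $\vu^*=\bar\vu$ in~\eqref{eq:lyap}.
The distance $\|\vu(t)-\bar\vu\|_P$ is non-increasing and tends to zero along $t_k$, so
$\vu(t)\to\bar\vu$.

The remaining assertions follow from Theorem~\ref{thm:fixed} and the continuity of $\vT$
and $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Let $\va=\vT(\vu)$. If $a_n\ne0$, then $T$ has slope one near $u_n$ and
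$\lambda\sign(a_n)=u_n-a_n$, so
$\partial V/\partial u_n=(G\va-\vb)_n+u_n-a_n=-F_n(\vu)$. Thus
$W(\vu)=-\sum_{a_n\ne0}F_n(\vu)^2$, and $\vu\in\cS$ if and only if $a_nF_n(\vu)=0$ for
all $n$. The function $\frac12T^2$ is differentiable everywhere with derivative $T$, so
along a flow
\[
\frac{d}{dt}\,\tfrac12a_n(t)^2=a_n(t)\,F_n(\vu(t)).
\]
A continuous function of $t$ is constant if and only if its square is. Hence
$\ustart\in\cM$ if and only if the flow from $\ustart$ has constant output.

A constant output equals its limit, which lies in $\cC$ by Theorem~\ref{thm:main}. This
gives $\cM\subseteq\Fhat$. Conversely, suppose $\va^*=\vT(\ustart)\in\cC$, and let
$\vu^*=\vH(\va^*)$. Then $\vT(\vu^*)=\va^*$ by Theorem~\ref{thm:fixed}. As $T$ is
monotone, $\vT(\vu)=\va^*$ on the whole segment from $\ustart$ to $\vu^*$, and so
$\vF(\vu)=\vu^*-\vu$ there. The flow from $\ustart$ is therefore
$\vu^*+e^{-t}(\ustart-\vu^*)$, a formula that also appears in~\cite{Tang}. Its output is
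constant, so $\Fhat\subseteq\cM$.
\end{proof}

\section{Technical Remarks on \cite{Tang}}\label{app:remarks}

The LASSO threshold is printed in~\cite{Tang} as $T_\lambda(x)+T_\lambda(-x)$, where
$T_\lambda(x)=\max\{x-\lambda,0\}$. The plus sign is a misprint, since that function is
never negative. The proofs there use $u_n-a_n=\lambda\sign(a_n)$ for $a_n\neq0$, which
corresponds to the standard soft threshold $T_\lambda(x)-T_\lambda(-x)$ used here.

The extension of LaSalle's principle that serves as the tool in~\cite{Tang} (Theorem~2
there) is bypassed in this paper and is not reproved. As a general statement it needs an
additional hypothesis, such as local absolute continuity of $V$ along flows. To see this,
take the rotation $\dot\rho=0$, $\dot\theta=1$ of the plane in polar coordinates, let $c$
be the Cantor function, and put
\[
V=\rho\,\bigl(2\pi\,c(\theta/2\pi)-\theta\bigr)\quad(0\le\theta\le2\pi),\qquad W=-\rho .
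\]
Both functions are continuous, all flows are bounded, and $\frac{d}{dt}V=W\le0$ almost
everywhere along each flow. Yet no nonzero flow approaches $\{W=0\}=\{\vzero\}$. The
application to LCA in~\cite{Tang} is unaffected, because in that case $V(\vu(t))$ is
locally Lipschitz.

\end{document}
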